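# Blocking rigid structures in every fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many nodes or edges must be deleted from a graph to destroy its generic rigidity, or its generic global rigidity, in $\mathbb R^d$. These four problems go back to questions of Jordán and Whiteley. Cong, Xu and Zhao recently determined their complexity for $d=2$. We treat every fixed $d\ge 3$.

For each fixed $d$, we solve both node-deletion problems in randomized polynomial time, for unit weights and for positive integer weights bounded by a constant. Randomness is used only to test rigidity or global rigidity. The algorithm comes from a theorem on graph properties that follow from a fixed level of connectivity and obey simple closure rules: one list of polynomially many node sets contains an optimal solution for all of them. For fixed $k$ and the same weights, it also gives deterministic polynomial algorithms for destroying $k$ edge-disjoint spanning trees, or $k$-linkedness, by deleting nodes.

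Both edge-deletion problems are NP-hard for every fixed $d\ge 3$, even with unit weights. For global rigidity this separates higher dimensions from the plane, where the unit-weight problem is polynomial.

**Keywords:** blocking set, rigidity, global rigidity, $k$-spanning tree, node-connectivity

## 1 Introduction

Let $\mathcal G$ be a class of graphs and let $G=(V,E)$ be a graph. In the **edge-blocking problem** for $\mathcal G$ we look for a smallest $H\subseteq E$ with $G-H\notin\mathcal G$. If $\mathcal G$ is closed under adding edges, this is the minimum transversal problem for the spanning subgraphs of $G$ that belong to $\mathcal G$. In the **node-blocking problem** we look for a smallest $S\subsetneq V$ with $G-S\notin\mathcal G$. The weighted versions ask for minimum total weight instead of minimum size.

Our main classes come from geometry. A **framework** in $\mathbb R^d$ is a pair $(G,p)$ with $p:V\to\mathbb R^d$. It is **generic** if the coordinates of $p$ are algebraically independent over $\mathbb Q$. Two frameworks on $G$ are **equivalent** if every edge has the same length in both, and **congruent** if every pair of nodes is at the same distance in both.

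A framework $(G,p)$ is **globally rigid** if every equivalent framework $(G,p')$ is congruent to it. It is **rigid** if this holds for all $p'$ in some neighbourhood of $p$. For generic $p$, both properties depend only on $G$ and $d$ [1, 6, 7], and we accordingly call the graph **rigid** or **globally rigid in $\mathbb R^d$**. Blocking these properties measures how many failures a bar-and-joint structure, or a sensor network localized from distances, can survive.

Two combinatorial properties will also appear. A **$k$-spanning tree** is a union of $k$ edge-disjoint spanning trees. A graph with at least $2k$ nodes is **$k$-linked** if, for all distinct nodes $s_1,t_1,\dots,s_k,t_k$, it contains node-disjoint paths joining $s_i$ to $t_i$ for $i=1,\dots,k$.

### 1.1 Related work

Bérczi, Bernáth, Király and Pap [2] investigated edge-blocking for spanning trees, arborescences and paths. Among other results, they found a smallest edge set meeting all minimum cost $k$-spanning trees in polynomial time. They also pointed to the minimum cut problem in rigidity matroids as an open question. For a rigid graph, that problem is edge-blocking of rigidity.

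Jordán and Whiteley [10] asked about recognizing robustness under edge and node deletions. The closest work to ours is that of Cong, Xu and Zhao [5], who answered these questions in the plane. With unit weights, they give deterministic polynomial algorithms for both node-blocking problems and for edge-blocking of global rigidity, and they prove that edge-blocking of rigidity is NP-hard. With positive integer weights they prove that all four problems are NP-hard.

The direct analogues of the planar characterizations of rigidity and global rigidity fail for $d\ge 3$. However, both properties have randomized tests in every dimension [7]. Moreover, Villányi [19] proved that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$, which in particular settled a conjecture of Lovász and Yemini [12]. In a non-complete graph, the unweighted node-blocking optimum is therefore within $d(d+1)$ of the node-connectivity.

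This estimate does not allow us to find the optimum by listing small separators. Two copies of $K_s$ joined by a perfect matching already have $2^s-2$ minimum separators. The situation is better for minimum separators that leave at least three components, known as **shredders**. Cheriyan and Thurimella [4] showed how to list them using disjoint paths, and our Lemma 6 extends their idea to nearly minimum separators.

Our hardness proof uses rigid bodies joined by bars and hinges. The relation of such structures to spanning tree packings is due to Tay [16] and Whiteley [20]; see Jackson and Jordán [8] for the mixed case. Jordán, Király and Tanigawa [9] characterized global rigidity of body-hinge graphs. We combine these ideas with a theorem of Tanigawa [15] and a variant of the reduction from the clique problem to minimum circuits of transversal matroids [13]. A related hardness result for cuts consisting of both nodes and edges is due to Bonnet and Cabello [3].

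### 1.2 Our results

The dimension $d$ is fixed in the next four problems, unless we say otherwise. A minimum over the empty set is $\infty$.

**Problem 1.** *For a graph $G=(V,E)$ and $w:V\to\mathbb Z_{>0}$, determine* $\min\{w(S): S\subsetneq V,\ G-S$ *is not rigid in* $\mathbb R^d\}$.

**Problem 2.** *For a graph $G=(V,E)$ and $w:V\to\mathbb Z_{>0}$, determine* $\min\{w(S): S\subsetneq V,\ G-S$ *is not globally rigid in* $\mathbb R^d\}$.

**Problem 3.** *For a graph $G=(V,E)$ and $w:E\to\mathbb Z_{>0}$, determine* $\min\{w(H): H\subseteq E,\ G-H$ *is not rigid in* $\mathbb R^d\}$.

**Problem 4.** *For a graph $G=(V,E)$ and $w:E\to\mathbb Z_{>0}$, determine* $\min\{w(H): H\subseteq E,\ G-H$ *is not globally rigid in* $\mathbb R^d\}$.

Our main tool is Theorem 7. For weights bounded by a constant, it reduces node-blocking to membership testing for all the classes that we call tame. These include the rigid and the globally rigid graphs in any fixed dimension. The reduction is deterministic. Thus, for such weights, Problem 1 or 2 has a deterministic polynomial algorithm exactly when the corresponding property has a deterministic polynomial test.

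For edges, a single construction proves the hardness of Problems 3 and 4 for every $d\ge3$. Table 1 shows the resulting classification.

| | $d=2$, $w\equiv1$ | Fixed $d\ge3$, $w\equiv 1$ | Fixed $d\ge 3$, arbitrary $w$ |
|---|---|---|---|
| Rigidity, nodes (Problem 1) | **P** [5] | **Rand** (Theorem 15) | **NPH** (Theorem 16) |
| Global rigidity, nodes (Problem 2) | **P** [5] | **Rand** (Theorem 15) | **NPH** (Theorem 16) |
| Rigidity, edges (Problem 3) | **NPH** [5] | **NPH** (Theorem 20) | **NPH** |
| Global rigidity, edges (Problem 4) | **P** [5] | **NPH** (Theorem 20) | **NPH** |

Table 1: **P** stands for deterministic polynomial time, **Rand** for randomized polynomial time, and **NPH** for NP-hard.

### 1.3 Notation

Graphs are undirected and loopless, parallel edges are allowed, and $n=|V|$. For $X\subseteq V$, we write $G[X]$ for the induced subgraph and $G/X$ for the result of contracting $X$. The set of nodes outside $X$ having a neighbour in $X$ is $N_G(X)$.

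A **clique** is a set of pairwise adjacent nodes. The graph $G+K(X)$ arises by adding an edge between every two non-adjacent nodes of $X$. A set $U\subseteq V$ is a **separator** if $G-U$ has at least two components. A graph is **$q$-connected** if it has more than $q$ nodes and no separator of size less than $q$. Adding a new node with at least $q$ neighbours preserves $q$-connectivity.

For a partition $\mathcal P$ of $V$, let $e_G(\mathcal P)$ count the edges whose ends lie in different classes. We call $G$ **$(k,l)$-partition-connected** if $e_G(\mathcal P)\ge k(|\mathcal P|-1)+l$ whenever $|\mathcal P|\ge2$. Throughout, $D=\binom{d+1}{2}$.

## 2 Blocking tame properties

Let $q\ge2$ be an integer. A class $\mathcal G$ of graphs is **$q$-tame** if it has the following properties.

- **(T1)** Every member of $\mathcal G$ is connected, and $\mathcal G$ is closed under adding edges.
- **(T2)** Every $q$-connected graph is in $\mathcal G$.
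- **(T3)** If $G[X]$ is $q$-connected and $G+K(X)\in\mathcal G$, then $G\in\mathcal G$.
- **(T4)** If $N_G(v)$ is a clique with more than $q$ nodes, then $G\in\mathcal G$ if and only if $G-v\in\mathcal G$.

A **blocking set** for $\mathcal G$ is a set $S\subsetneq V$ with $G-S\notin\mathcal G$.

**Problem 5** (Blocking $\mathcal G$ by nodes). *For a graph $G=(V,E)$ and $w:V\to\mathbb Z_{>0}$, find a blocking set for $\mathcal G$ of minimum weight, or report that none exists.*

We first show that light separators leaving three or more components can be listed efficiently.

**Lemma 6.** *Fix integers $g\ge0$ and $W\ge 1$. Let $G$ be a graph that has a separator, let $w:V\to\{1,\dots,W\}$, and let $\kappa$ be the minimum weight of a separator. There are $n^{O(g+1)}$ sets $U$ such that $w(U)\le\kappa+g$ and $G-U$ has at least three components. They can be listed in polynomial time.*

*Proof.* For each pair $a,b$ of non-adjacent nodes, compute $\kappa$ paths from $a$ to $b$, with repetitions allowed, so that each node $v\ne a,b$ lies on at most $w(v)$ of them. Such paths exist by Menger's theorem. Note that $\kappa\le nW$.

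Let $U$ be as in the statement. Choose $a,b,c$ in different components of $G-U$, and let $C$ be the component containing $c$. Each of the paths computed for $a,b$ meets $U$. Call it **plain** if it meets $U$ exactly once. The total number of incidences between the paths and $U$ is at most $w(U)\le\kappa+g$, so at most $g$ paths are not plain.

Since at least $\kappa-g$ paths are plain, the nodes of $U$ lying on plain paths have total weight at least $\kappa-g$. The remaining nodes of $U$ therefore form a set $U_0$ with $|U_0|\le w(U_0)\le2g$.

Let $Z$ consist of $U_0$ and all nodes of the plain paths. A plain path stays in the component of $a$ until it meets $U$, and in the component of $b$ afterwards. Hence $Z\cap C=\emptyset$. As $U\subseteq Z$, it follows that $C$ is the component of $G-Z$ containing $c$. Finally, $N_G(C)$ is a separator contained in $U$, so $|U-N_G(C)|\le w(U)-\kappa\le g$.

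We can thus recover $U$ from the nodes $a,b,c$, the indices of the non-plain paths, the set $U_0$, and the set $U-N_G(C)$. There are at most $n^3(\kappa+1)^g(n+1)^{3g}$ choices. We try them all and keep the resulting sets that have the required properties. □

The list in the next theorem does not depend on the class to be blocked.

**Theorem 7.** *Fix integers $q\ge2$ and $W\ge1$. For a graph $G$ and $w:V\to\{1,\dots,W\}$, we can construct in deterministic polynomial time a family $\mathcal S$ of $n^{O(q^2+qW)}$ node sets with the following property. For every $q$-tame class $\mathcal G$, if $G$ has a blocking set for $\mathcal G$, then $\mathcal S$ contains one of minimum weight.*

*Proof.* If $V$ is a clique, then by (T2) every blocking set leaves at most $q$ nodes, and we list all such sets. Otherwise let $\kappa$ be the minimum weight of a separator. We let $\mathcal S$ be the union of three families.

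1. $\mathcal S_1$ consists of the sets whose symmetric difference with some $N_G(v)$ has size at most $6qW$.
2. $\mathcal S_2$ consists of the sets $U-R$, where $U$ is listed by Lemma 6 for $g=2qW$, and $R\subseteq U$ has size at most $2q$.
3. Consider each triple $(X_0,P,Y_0)$ of disjoint node sets with $|P|<q$ and $q<|X_0|,|Y_0|\le q^2$. Obtain $G^\circ$ from $G-P$ by deleting the edges between $X_0$ and $Y_0$. Among the subsets of $V-(X_0\cup P\cup Y_0)$ that meet every $X_0$–$Y_0$ path of $G^\circ$, put one of minimum weight into $\mathcal S_3$.

The set in the third item exists, since $V-(X_0\cup P\cup Y_0)$ itself meets all these paths. It is found by a minimum cut computation. The bounds on the size of $\mathcal S$ and on the running time follow.

Now let $\mathcal G$ be $q$-tame, let $S$ be a minimum weight blocking set, and put $G'=G-S$. Every separator is a blocking set by (T1), so $w(S)\le\kappa$.

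**Case 1: Some node $v$ of $G'$ has fewer than $3q$ neighbours in $G'$.** Then $|N_G(v)-S|<3q$. If $v$ is adjacent to all other nodes of $G$, then $S\subseteq N_G(v)$. Otherwise $N_G(v)$ is a separator, so $w(N_G(v))\ge w(S)$ and
$$|S-N_G(v)|\le w(S-N_G(v))\le w(N_G(v)-S)<3qW.$$
In both situations $S\in\mathcal S_1$.

**Case 2: $G'-R$ has at least three components for some $R\subseteq V-S$ with $|R|\le2q$.** Then $w(S\cup R)\le\kappa+2qW$, so $S\in\mathcal S_2$.

**Case 3: Neither of the above holds.** The graph $G'$ has more than $q$ nodes and, by (T2), is not $q$-connected. Take a separator $T$ of $G'$ with $|T|<q$. Since Case 2 does not apply, $G'-T$ has exactly two components, with node sets $A$ and $B$. Since Case 1 does not apply, both have more than $2q$ nodes.

The graph $G'[A]$ is $q$-connected. Indeed, a separator of it with fewer than $q$ nodes, together with $T$, would put us in Case 2. The same holds for $G'[B]$.

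Every node of $T$ has more than $2q$ neighbours in $A\cup B$, and hence at least $q$ in $A$ or in $B$. Let $P$ be the set of nodes of $T$ with at least $q$ neighbours in both. Let $T_A$ consist of those with at least $q$ neighbours in $A$ only, and define $T_B$ symmetrically. Put $X=A\cup T_A$ and $Y=B\cup T_B$. Then $G'[X\cup P]$ and $G'[Y\cup P]$ are $q$-connected. Applying (T3) twice gives
$$G'+K(X\cup P)+K(Y\cup P)\notin\mathcal G.\tag{1}$$

A node of $X$ that has a neighbour in $Y$ either belongs to $T_A$, or belongs to $A$ and is adjacent to $T_B$. There are at most $|T_A|+(q-1)|T_B|\le q^2$ such nodes. Choose $X_0\subseteq X$ containing them all, with $q<|X_0|\le q^2$. Choose $Y_0\subseteq Y$ in the same way, and define
$$J=G[X_0\cup P\cup Y_0]+K(X_0\cup P)+K(Y_0\cup P).$$

**Claim 8.** *Suppose that $V$ is the disjoint union of $S^*,X^*,P,Y^*$, where $X_0\subseteq X^*$ and $Y_0\subseteq Y^*$. Suppose also that every edge of $G$ between $X^*$ and $Y^*$ joins $X_0$ to $Y_0$. Then $(G-S^*)+K(X^*\cup P)+K(Y^*\cup P)$ is in $\mathcal G$ if and only if $J$ is.*

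*Proof:* Delete the nodes of $X^*-X_0$ one at a time. When a node is deleted, its neighbourhood is the remaining part of $X^*\cup P$. This is a clique containing $X_0$, so by (T4) membership in $\mathcal G$ does not change. Doing the same with $Y^*-Y_0$ leaves $J$. •

The claim applies to $S,X,P,Y$, so (1) gives $J\notin\mathcal G$. Let $S^*$ be the member of $\mathcal S_3$ chosen for $(X_0,P,Y_0)$. The set $S$ meets every $X_0$–$Y_0$ path of $G^\circ$, and therefore $w(S^*)\le w(S)$.

Let $X^*$ be the set of nodes reachable from $X_0$ in $G^\circ-S^*$, and let $Y^*$ consist of the other nodes of that graph. The claim applies again and shows that a spanning supergraph of $G-S^*$ lies outside $\mathcal G$. By (T1), $G-S^*\notin\mathcal G$. Thus $S^*$ is a minimum weight blocking set. □

### 2.1 A detour: blocking $k$-spanning trees and linkages by nodes

Before turning to rigidity, we give two applications in which membership can be tested deterministically. The following classical theorem will also be needed in Section 4.

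**Theorem 9** (Tutte [18], Nash-Williams). *The graphs that contain a $k$-spanning tree are exactly the $(k,0)$-partition-connected graphs.*

**Theorem 10.** *Fix positive integers $k$ and $W$. For weights in $\{1,\dots,W\}$, Problem 5 is solvable in deterministic polynomial time for the class of graphs containing a $k$-spanning tree, and for the class of $k$-linked graphs.*

*Proof.* Membership can be tested by matroid union in the first case, and by the disjoint paths algorithm of Robertson and Seymour [14] in the second. By Theorem 7 it suffices to prove tameness. Both classes clearly satisfy (T1).

For $k$-spanning trees take $q=2k$. In a $2k$-connected graph, $e_G(\mathcal P)\ge k|\mathcal P|$ whenever $|\mathcal P|\ge2$, so Theorem 9 gives (T2). If $G[X]$ contains a $k$-spanning tree, then $G$ contains one if and only if $G/X$ does. This gives (T3), because $(G+K(X))/X=G/X$. It also gives (T4), because $G/(N_G(v)\cup\{v\})=(G-v)/N_G(v)$ and both contracted sets induce $q$-connected graphs.

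For $k$-linkedness take $q=10k$. Thomas and Wollan [17] proved that $10k$-connected graphs are $k$-linked, which is (T2). For (T3), take the required paths in $G+K(X)$. On each path meeting $X$, reroute the segment between its first and last nodes in $X$ through $G[X]$. This can be done disjointly, since $G[X]$ is $k$-linked. A one-node segment is kept free of the other paths by pairing its node with an unused node of $X$.

For (T4), a path through $v$ can be shortened using the clique $N_G(v)$. Conversely, a terminal at $v$ can be moved to a neighbour that is not a terminal. □

For edge-blocking with unit weights, $k$ may be part of the input [2]. For nodes this is not possible unless P = NP.

**Theorem 11.** *If $k$ is part of the input, then Problem 5 for the graphs containing a $k$-spanning tree is NP-hard, even for $w\equiv1$.*

We postpone the proof to Section 4.3.

## 3 Blocking rigidity by nodes

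Two results from rigidity theory make Theorem 7 applicable.

**Theorem 12** (Villányi [19]). *Every $d(d+1)$-connected graph is globally rigid, and hence rigid, in $\mathbb R^d$.*

**Theorem 13** (see Gortler, Healy and Thurston [7]). *Rigidity and global rigidity in $\mathbb R^d$ have randomized polynomial-time tests. They always reject a graph without the property, and accept a graph with the property with probability at least $1/2$.*

**Lemma 14.** *The rigid graphs in $\mathbb R^d$ form a $d(d+1)$-tame class, and so do the globally rigid graphs in $\mathbb R^d$.*

*Proof.* Property (T1) is immediate, and (T2) is Theorem 12. Let $p$ be generic. Its restrictions are then generic too.

Suppose that $G[X]$ is $d(d+1)$-connected. By Theorem 12, every framework equivalent to $(G,p)$ preserves all distances within $X$. So the same maps $p'$ give frameworks equivalent to $(G,p)$ and to $(G+K(X),p)$. This proves (T3) for both classes.

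Now suppose that $N_G(v)$ is a clique with more than $d(d+1)$ nodes. Its image under $p$ affinely spans $\mathbb R^d$. If $(G-v,p')$ is equivalent to $(G-v,p)$, then there is a unique isometry $\sigma$ with $p'=\sigma\circ p$ on $N_G(v)$, and $\sigma$ depends continuously on $p'$. A point is determined by its distances from an affinely spanning set. Hence $p'(v)=\sigma(p(v))$ gives the unique extension of $p'$ equivalent to $(G,p)$.

Restriction is therefore a homeomorphism between the two spaces of equivalent frameworks. It preserves congruence to $p$ in both directions. This proves (T4) for both classes. □

**Theorem 15.** *Fix positive integers $d$ and $W$. For weights in $\{1,\dots,W\}$, Problems 1 and 2 reduce in deterministic polynomial time to testing rigidity and global rigidity in $\mathbb R^d$, respectively. In particular, an optimal set can be found in randomized polynomial time, with error probability at most $2^{-n}$.*

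*Proof.* Construct $\mathcal S$ by Theorem 7 with $q=d(d+1)$. Test $G-S$ for every $S\in\mathcal S$ other than $V$, and return a lightest set for which the property fails. If there is none, return $\infty$. With exact tests this is correct by Lemma 14.

For the randomized algorithm, run each test of Theorem 13 independently $n+\lceil\log_2|\mathcal S|\rceil$ times, accepting if any run accepts. The union bound gives the stated error probability. □

For $w\equiv1$ the algorithm uses $n^{O(d^4)}$ tests. It never overestimates the optimum. Thus, for fixed $d$ and with $s$ part of the input, deciding whether a graph stays (globally) rigid after the deletion of any set of at most $s$ nodes is in RP.

The next theorem, also proved in Section 4.3, shows the role of the two fixed parameters.

**Theorem 16.** *(i) For every fixed $d\ge3$, Problems 1 and 2 are NP-hard for weights in $\{1,\dots,n\}$.*

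*(ii) If $d$ is part of the input, then Problem 1 is NP-hard even for $w\equiv1$.*

## 4 Blocking rigidity by edges

An **infinitesimal motion** of $(G,p)$ is a map $f:V\to\mathbb R^d$ such that $\langle f(x)-f(y),p(x)-p(y)\rangle=0$ for every edge $xy$. A **trivial motion** is an affine map $\mu:\mathbb R^d\to\mathbb R^d$ with skew-symmetric linear part. The trivial motions form a space of dimension $D$. Those vanishing at $d-1$ given affinely independent points form a subspace of dimension one.

A framework that affinely spans $\mathbb R^d$ is **infinitesimally rigid** if each of its infinitesimal motions equals $\mu\circ p$ for some trivial motion $\mu$.

**Theorem 17** (Asimow and Roth [1]). *For a graph $G$ with at least $d+1$ nodes, the following are equivalent: $G$ is rigid in $\mathbb R^d$; its generic frameworks are infinitesimally rigid; some affinely spanning framework of $G$ is infinitesimally rigid.*

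We use two standard consequences. Adding a node with at least $d$ neighbours to a rigid graph preserves rigidity. Adding edges within a rigid subgraph does not change whether the whole graph is rigid.

**Theorem 18** (Tanigawa [15]). *If $G$ has at least $d+2$ nodes and $G-v$ is rigid in $\mathbb R^d$ for every node $v$, then $G$ is globally rigid in $\mathbb R^d$.*

### 4.1 Graphs built from cliques

The next lemma uses Whiteley's method of placing bars and hinges on a simplex [20]; see also [8]. We state it in a form that also covers hinges with a missing node.

**Lemma 19.** *Let the nodes of $G$ be covered by cliques, called **bodies**. Label the nodes by $0,\dots,d$ so that every label occurs in every body. For distinct labels $\alpha,\beta$, call two bodies **$\alpha\beta$-adjacent** if*

- *they share a node labelled $\alpha$ or $\beta$, or*
- *an edge joins a node labelled $\alpha$ in one of them to a node labelled $\beta$ in the other.*

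*If $\alpha\beta$-adjacency defines a connected graph on the bodies for every pair $\{\alpha,\beta\}$, then $G$ is rigid in $\mathbb R^d$.*

*Proof.* Take affinely independent points $z_0,\dots,z_d$, and place each node labelled $\alpha$ at $z_\alpha$. Let $f$ be an infinitesimal motion of this framework.

In a body $Q$, choose one node of each label. These nodes form a simplex, so $f$ agrees on them with a trivial motion $\mu_Q$. If $x$ is another node of $Q$, with label $\alpha$, then $f(x)-\mu_Q(z_\alpha)$ is orthogonal to all the vectors $z_\beta-z_\alpha$, and is therefore zero. Thus $f$ agrees with $\mu_Q$ on all of $Q$.

For a trivial motion $\mu$ and $\alpha<\beta$, put
$$\varphi_{\alpha\beta}(\mu)=\langle\mu(z_\alpha),z_\beta-z_\alpha\rangle=\langle\mu(z_\beta),z_\beta-z_\alpha\rangle .$$
If $Q$ and $Q'$ are $\alpha\beta$-adjacent in either of the two ways, then $\varphi_{\alpha\beta}(\mu_Q)=\varphi_{\alpha\beta}(\mu_{Q'})$. By connectivity, this equality holds for all bodies $Q,Q'$. The numbers $\varphi_{\alpha\beta}(\mu)$ determine every $\mu(z_\alpha)$, and hence $\mu$. So all the $\mu_Q$ coincide, and Theorem 17 applies. □

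### 4.2 NP-hardness in fixed dimension

**Theorem 20.** *Fix $d\ge3$. For a simple graph $G$ that is globally rigid in $\mathbb R^d$ and an integer $t$, it is NP-hard to distinguish between the following cases.*

*(a) $G-H$ is not rigid in $\mathbb R^d$ for some set $H$ of at most $t$ edges.*

*(b) $G-H$ is globally rigid in $\mathbb R^d$ for every set $H$ of at most $t$ edges.*

*Consequently, Problems 3 and 4 are NP-hard even for $w\equiv1$.*

*Proof.* We reduce from the problem of deciding whether a simple graph $G_0$ has a clique of size $\ell$. We may assume that $\ell\ge4$ and that $G_0$ has no isolated nodes. Put
$$u=\lceil d/2\rceil,\qquad h=D/u,\qquad s=\ell(\ell-1),\qquad t=us.$$
Here $u\ge2$, and $h$ is the odd one of $d$ and $d+1$, so $h\ge3$.

We begin with a bipartite graph with classes $A$ and $B$. The class $A$ consists of two copies of each edge of $G_0$. The class $B$ consists of two copies of each node of $G_0$ and $\ell(\ell-3)-1$ extra elements. A copy of an edge is adjacent to the four copies of its ends and to all extra elements. Write $\Gamma(X)$ for the neighbourhood of $X\subseteq A$.

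**Claim 21.** *If $G_0$ has an $\ell$-clique, then some $X\subseteq A$ has $|X|=s$ and $|\Gamma(X)|=s-1$. Otherwise $|\Gamma(X)|>\min\{s,|X|\}$ for every non-empty $X\subseteq A$.*

*Proof:* If $X\neq\emptyset$ and the edges represented in $X$ cover $\nu$ nodes, then $|\Gamma(X)|=2\nu+\ell(\ell-3)-1$. For the first statement, take both copies of every edge of an $\ell$-clique.

Suppose there is no $\ell$-clique. If $\nu>\ell$, then $|\Gamma(X)|\ge s+1$. If $\nu=\ell$, then $|X|\le s-2<|\Gamma(X)|$. If $2\le\nu<\ell$, then
$$|\Gamma(X)|-|X|\ge\ell(\ell-3)-1-\nu(\nu-3)\ge2\ell-5>0.\quad\bullet$$

We now build three objects in turn.

1. **The digraph $\Delta$.** Take a root $r$. For every edge $ab$ of the bipartite graph, take nodes $x_{ab},y_{ab}$ and an arc from $x_{ab}$ to $y_{ab}$. For each $a\in A$, arrange the nodes $x_{ab}$ in a directed path $P_a$, double its arcs, and call its first node $x_a$. For each $b\in B$, arrange the nodes $y_{ab}$ in a directed path $P_b$ and add an arc from its last node to $r$. Finally add arcs from $r$ until each $x_a$ has in-degree $h-1$ and every other non-root node has in-degree $h$.

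2. **The multigraph $M$.** Replace each arc of $\Delta$ by $u$ parallel undirected edges. For each $a\in A$, add $u$ further edges between $r$ and $x_a$, called **bars**.

3. **The graph $G$.** Take a **main body** for each node of $\Delta$. For each arc, place $D-u-1$ new bodies in a row between the main bodies of its ends. Let any two consecutive bodies share a set of $d-1$ new nodes, called a **hinge**. Each arc thus becomes a **chain** with $D-u$ hinges. For each bar of $M$, add a new node to each of its two main bodies and join these two **bar ends** by an edge, which we also call a bar. Give every body $2t+d+2$ further **private** nodes, and make every body a clique.

The graph $G$ is simple and has polynomial size. The digraph $\Delta-r$ is acyclic with in-degrees at most two, and $r$ is reachable from every node of $\Delta$.

**Claim 22.** *If $G_0$ has an $\ell$-clique, then there is a set $H$ of $t$ bars such that $G-H$ is not rigid.*

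*Proof:* Take $X$ from Claim 21, and let $H$ consist of the bars at the nodes $x_a$ with $a\in X$. Let $Y$ be the set of nodes of the paths $P_a$ for $a\in X$ and $P_b$ for $b\in\Gamma(X)$. There are $h|Y|-s$ arcs with head in $Y$, and $s-1$ arcs leaving $Y$. So $m=h|Y|-1$ arcs have an end in $Y$.

Place $G-H$ generically. Assign an unknown trivial motion to the main body of each node in $Y$, and to each intermediate body of these $m$ chains. Assign zero to all other bodies. For every hinge on these chains, require the motions of its two bodies to agree on the hinge. This takes $D-1$ linear equations per hinge. The number of unknowns minus the number of equations is
$$D|Y|+mD(D-u-1)-m(D-u)(D-1)=D|Y|-mu=u>0.$$
Hence there is a non-zero solution. Every remaining bar joins two bodies with zero motion, so the solution defines an infinitesimal motion of $G-H$. It vanishes on the body of $r$, but not everywhere. Since that body affinely spans $\mathbb R^d$, the motion is not trivial. •

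**Claim 23.** *Let $H_0$ be a set of at most $t$ bars. If $H_0=\emptyset$ or $G_0$ has no $\ell$-clique, then $M-H_0$ is $(D,u)$-partition-connected.*

*Proof:* A non-empty node set $Z$ avoiding $r$ spans at most $2(|Z|-1)$ arcs, and hence at most $D(|Z|-1)$ edges of $M$. Splitting such a class into singletons cannot increase $e_{M-H_0}(\mathcal P)-D(|\mathcal P|-1)$. We may therefore assume that all classes other than that of $r$ are singletons. Let $Y\ne\emptyset$ be their union.

Let $\delta$ be the number of arcs leaving $Y$, and let $\tau$ be the number of bars of $H_0$ with an end in $Y$. At each non-root node, the entering arcs and the bars together contribute $D$ edges of $M$. Thus
$$e_{M-H_0}(\mathcal P)-D(|\mathcal P|-1)=u\delta-\tau .$$
As $r$ is reachable from $Y$, we have $\delta\ge1$. This settles the case $\tau=0$.

Suppose that $\tau>0$, so that $G_0$ has no $\ell$-clique. Let $X$ consist of those $a\in A$ for which $P_a$ lies entirely in $Y$. Let $X'$ consist of the other $a\in A$ with $x_a\in Y$. Then $X\cup X'\ne\emptyset$, and
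$$\tau\le u|X'|+u\min\{s,|X|\}.$$
For each $a\in X'$, at least two arcs of $P_a$ leave $Y$. For each $b\in\Gamma(X)$, choose a neighbour $a\in X$. The path from $x_{ab}$ through $y_{ab}$ and along $P_b$ to $r$ contains an arc leaving $Y$. All these arcs are distinct, so $\delta\ge2|X'|+|\Gamma(X)|$. Claim 21 now gives
$$u\delta-\tau\ge u\bigl(|X'|+|\Gamma(X)|-\min\{s,|X|\}\bigr)\ge u.\quad\bullet$$

For later use, the last claim allows bar ends to be deleted as well as edges.

**Claim 24.** *Let $H$ consist of edges and bar ends of $G$, at most $t$ in total. If $H=\emptyset$ or $G_0$ has no $\ell$-clique, then $G-H$ is globally rigid.*

*Proof:* By Theorem 18 it suffices to show that $G-H-v$ is rigid for every node $v$ of $G-H$. Each body retains at least $d+1$ private nodes that are adjacent to all its other surviving nodes. So what remains of each body is rigid. We may therefore restore the deleted edges between surviving nodes of a body. The bodies are then cliques again.

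Let $H_0$ be the set of bars that belong to $H$ or have an end in $H$. If $v$ is a bar end, delete its bar from $M-H_0$. If $v$ lies in a hinge, call its chain **damaged**, and delete from $M-H_0$ the $u$ edges of the corresponding arc. At most $u$ edges are deleted in this way. By Claim 23 and Theorem 9, the resulting multigraph has $D$ edge-disjoint spanning trees. Index them as $F_{\alpha\beta}$ by the pairs of labels from $\{0,\dots,d\}$.

We label the nodes of $G-H-v$ as follows.

- The two ends of a bar in $F_{\alpha\beta}$ receive the labels $\alpha$ and $\beta$.
- For an undamaged chain, at least $D-u$ of the trees use no edge of its arc. Assign the pairs indexing $D-u$ such trees bijectively to its hinges. Give the nodes of each hinge the $d-1$ labels outside its pair.
- In the damaged chain, give the labels $3,\dots,d$ to the $d-2$ surviving nodes of the hinge of $v$. Assign to the other $D-u-1$ hinges distinct pairs not contained in $\{0,1,2\}$, and label them as above. There are $D-3$ such pairs, which is enough because $u\ge2$.
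- Label all other nodes so that every label occurs among the private nodes of each body.

Say that a hinge **misses** $\{\alpha,\beta\}$ if it has no node labelled $\alpha$ or $\beta$. In each chain, at most one hinge misses a given pair. Hence every intermediate body is connected by $\alpha\beta$-adjacencies to a main body. If $F_{\alpha\beta}$ uses an edge of an arc, then no hinge of that chain misses $\{\alpha,\beta\}$. The chains and bars used by $F_{\alpha\beta}$ therefore connect all main bodies. Lemma 19 shows that $G-H-v$ is rigid. •

Claim 24 with $H=\emptyset$ shows that $G$ is globally rigid. If $G_0$ has an $\ell$-clique, then (a) holds by Claim 22. Otherwise (b) holds by Claim 24. Since global rigidity implies rigidity, an algorithm for either Problem 3 or Problem 4 distinguishes the two cases. □

The damaged chain is where $d\ge3$ is needed. In the plane a hinge is a single node, and the construction is not even 3-connected. Note also that $t$ depends only on $d$ and $\ell$, so both problems are W[1]-hard when parameterized by the number of deleted edges.

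### 4.3 NP-hardness of node-blocking with unbounded parameters

*Proof of Theorem 16(i).* In the graph $G$ constructed above, give weight $1$ to the bar ends and weight $t+1\le n$ to all other nodes. If $G_0$ has an $\ell$-clique, delete one end of each bar in the set $H$ of Claim 22. The motion found there remains non-trivial, since the private nodes of each body affinely span $\mathbb R^d$. If $G_0$ has no $\ell$-clique, then by Claim 24 deleting nodes of total weight at most $t$ leaves a globally rigid graph. □

The two remaining statements follow from a problem that was also the source of the hardness results in [2]. It is NP-complete [11].

**Problem 25.** *For a simple bipartite graph $G_1=(A,B;E_1)$ with $|A|=|B|=m$ and an integer $0\le b\le m$, decide whether one can delete at most $b$ edges so that no perfect matching remains.*

*Proof of Theorems 11 and 16(ii).* By Kőnig's theorem, the answer to Problem 25 is yes exactly when some set of at most $m-1$ nodes covers all but at most $b$ edges.

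For Theorem 11, put $k=b+1$ and extend $A$ and $B$ to disjoint cliques of size $m+2k$. After the deletion of at most $m-1$ nodes, both cliques still contain $k$-spanning trees. The remaining graph therefore contains a $k$-spanning tree if and only if more than $b$ edges of $E_1$ survive. So a blocking set of size at most $m-1$ exists exactly for the yes-instances.

For Theorem 16(ii), put $d=2m$. Add to $G_1$ a matching of $D-b-1$ edges on new nodes, with one end of each edge on each side. Add $m+d$ further nodes to each side, and make both sides cliques. Call this graph $G$, and let $S$ be a set of at most $m-1$ nodes.

We claim that $G-S$ is rigid in $\mathbb R^d$ if and only if at least $D$ edges between the sides survive. If fewer survive, fix one side. The trivial motions of the other side are subject to fewer than $D$ linear equations, so $G-S$ is not rigid. If at least $D$ survive, give distinct labels to the nodes of $A\cup B$. The surviving edges of $E_1$ then carry distinct pairs of labels, and the surviving matching edges can supply all other pairs. Each side retains at least $d+1$ further nodes, which can carry all the labels. Lemma 19 shows that $G-S$ is rigid.

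Thus $S$ is a blocking set if and only if at most $b+j$ edges of $E_1$ survive, where $j$ is the number of added matching edges covered by $S$. A yes-instance therefore gives a blocking set of size at most $m-1$. Conversely, such a blocking set has at least $j$ nodes outside $A\cup B$. Replacing them by ends of up to $j$ surviving edges of $E_1$ gives at most $m-1$ nodes that cover all but at most $b$ edges of $E_1$. □
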